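# On-Line Optimization of Switched-Mode Systems: Convergence under Growth Conditions and Optimal Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies real-time optimization of the switching times of a smooth autonomous hybrid system with a fixed mode sequence, whose state is known only through an observer. At each sampling instant our algorithm minimizes, globally, a regularized Taylor model of the cost-to-go. With second-order models it converges locally at a quadratic rate, up to a term linear in the observer error, whenever the cost grows quadratically away from its minimizers. These may be non-isolated and may lie on the boundary, and the estimate does not involve the sampling period. When a bound on the observer error is known, we also bound the loss of the schedule that is actually executed. For a fixed number of switchings, we determine up to constant factors the least worst-case loss attainable with one evaluation of derivatives per sampling period.**

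## I. Introduction

A switched-mode system is controlled by deciding when to pass from one vector field to another. For a prescribed sequence of modes this is a finite-dimensional problem, with well-developed off-line algorithms [4], [5], [6]. When the state is known only through an observer, the switching times are recomputed while the system runs. Algorithms for this purpose were proposed in [3] and by Wardi, Ding, Egerstedt, and Azuma in [1]; see also [2].

The systems in question are

$$\dot x=f_i(x),\qquad t\in[\tau_{i-1},\tau_i),\quad i=1,\dots,N+1, \tag{1}$$

where $x\in R^n$, $\tau_0=0$, $\tau_{N+1}=T$, and $x(0)$ is fixed. The schedule $\tau=(\tau_1,\dots,\tau_N)$ has the cost

$$J(\tau)=\int_0^T L(x)\,dt. \tag{2}$$

The algorithm of [1] makes one Newton step at each time $t_k=k\Delta t$, using an estimate $\hat x$ with error $e=\hat x-x$. Its main result [1, Proposition 3.3] states that near a target $\bar\tau$ the iterates satisfy

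$$|\tau^k-\bar\tau|\le K\big(|\tau^{k-1}-\bar\tau|^2+\Delta t\,|\tau^{k-1}-\bar\tau|+\|e(t_k)\|\big). \tag{3}$$

The target must be interior with a positive-definite Hessian, the full step must be feasible, and no switching may occur during the step.

These hypotheses fail whenever the optimal schedule skips a mode. Yet long sequences with modes to be skipped are a standard way to avoid fixing the order of the modes [6]. If a mode is skipped between two copies of another mode, the minimizer is not even isolated.

Our main convergence result removes all four hypotheses and the $\Delta t$ term. Let $d$ be the distance to the set of minimizers of the problem remaining at time $t_k$, and suppose only that the excess cost is locally at least $c\,d^2$. Then, near that set and for small errors, a regularized Newton step satisfies

$$d(\tau^k)\le \frac{108M}{c}\big(d(\tau^{k-1})^2+\|e(t_k)\|\big). \tag{4}$$

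The regularization parameter $M$ depends on the radius of the growth condition and on bounds for the data, but not on $N$ or $\Delta t$. Proposition 3.1 proves this for growth of any order and models of any degree, together with a converse. The price is that the model must be minimized globally. This is a convex program under the hypotheses of [1], but not in general.

A one-step estimate does not control the schedule that is executed, because past switchings cannot be revoked. Suppose that a nonincreasing bound $\|e(t)\|\le\bar e(t)$ is known. We then make the true cost nonincreasing over the whole horizon. We also dispense with growth conditions and with a good initial guess. For fixed $N$, $C^3$ data, and one evaluation of cost, gradient and Hessian per period, the best worst-case loss relative to the global optimum has the order

$$\min\Big\{1,\ \Delta t^{3/(N+3)}+\inf_{0\le t\le T}\big(t+\bar e(t)\big)\Big\}. \tag{5}$$

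Section II sets up the problem and reviews related work. Section III contains the algorithm and its local analysis, Section IV proves (5) and the sharpness of the local exponents, and Section V concludes.

## II. Problem Formulation and Previous Results

Let $\Lambda=\{\tau\in R^N:0\le\tau_1\le\dots\le\tau_N\le T\}$. We use the $\ell_1$ norm $|\cdot|$ for schedules and the Euclidean norm $\|\cdot\|$ for states. The vector with components $\min\{\tau_i,t\}$ is denoted by $\tau\wedge t$.

Updates take place at the times $t_k=k\Delta t<T$, and the iterate $\tau^k$ is in force until the next update. Since the past cannot be changed, $\tau^k$ must belong to

$$\Lambda_k=\{\sigma\in\Lambda:\ \sigma\wedge t_k=\tau^{k-1}\wedge t_k\},\qquad \Lambda_0=\Lambda. \tag{6}$$

These sets are nested convex polytopes, and $\tau^{k-1}\in\Lambda_k$. The free variables in $\Lambda_k$ are the switching times that are at least $t_k$, and derivatives are taken with respect to them. The last iterate, $\tau^{\rm ex}$, is the executed schedule. Its *loss* is $J(\tau^{\rm ex})-\min_\Lambda J$.

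The cost-to-go $J(t_k,\xi,\sigma)$ is the integral of $L$ over $[t_k,T]$ along the solution of (1) with schedule $\sigma\in\Lambda_k$ and state $\xi$ at time $t_k$. For the true state,

$$J(\sigma)=\int_0^{t_k}L(x)\,dt+J(t_k,x(t_k),\sigma),\qquad\sigma\in\Lambda_k, \tag{7}$$

and the integral is the same for all $\sigma\in\Lambda_k$. Thus the true objective does not drift with time. Only the feasible set shrinks.

*Definition 2.1:* Let $\Omega$ be one of the sets $\Lambda_k$ and let $\bar\tau\in\Omega$. Put $S=\{\sigma\in\Omega:J(\sigma)=J(\bar\tau)\}$, and let $d(\sigma)$ be the distance from $\sigma$ to $S$. We say that $J$ has *growth of order $p>1$* at $\bar\tau$ on $\Omega$, with constants $c>0$ and $\rho\in(0,\infty]$, if

$$J(\sigma)-J(\bar\tau)\ge c\,d(\sigma)^p\quad\text{for all }\sigma\in\Omega\text{ with }|\sigma-\bar\tau|\le\rho. \tag{8}$$

Estimates such as (3) belong to the theory of real-time iterations [7], [8], which assumes regular, isolated solutions. A recent extension to hybrid systems [9] treats changes of the active set, under a constraint qualification and a strong second-order condition. The accuracy of shrinking-horizon predictive control, including bang-bang problems, is estimated in [10] under strong metric subregularity, which also forces isolated solutions.

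Our step is based on the cubic regularization of [11] and its higher-order versions. For uniformly convex problems, the order $q/(p-1)$ found below is due to Doikov and Nesterov [12]. Growth at an isolated minimizer is used with higher-order models in [13].

For non-isolated minimizers, quadratic convergence is proved in [14] under an error bound in terms of the gradient, and [15] treats composite problems under Hölderian error bounds. Without constraints, the error bound is equivalent to quadratic growth [14], [16]. On $\Lambda$ this equivalence fails, as Example 3.2 shows, so those results do not yield (4) even when $e=0$.

Three further ideas are borrowed. Comparing a perturbed minimizer with its nearest unperturbed one follows [17, Proposition 4.32]. Bounding the total path by a power of the cost is Łojasiewicz's argument, in the discrete form of [18]. Grid search and hidden bumps are classical in off-line complexity theory [19].

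## III. On-Line Algorithm

*Assumption 3.1:* For an integer $q\ge2$, the functions $f_i$ and $L$ are $C^{q+1}$. They and their partial derivatives up to order $q+1$ are bounded by $B$.

This assumption is in force from now on. For $q=2$ it is the smoothness assumed in [1]. Boundedness can be arranged by modifying the data outside a compact set containing the true and predicted trajectories. We write $e_k=\|e(t_k)\|$.

*Lemma 3.1:* There is a constant $A>0$, depending only on $n,q,B,T$, such that $J$ is $A$-Lipschitz on $\Lambda$ and the following holds. Let $P$ be the Taylor polynomial of degree $q$ of $J(t_k,\hat x(t_k),\cdot)$ at $\tau\in\Lambda_k$, and let $E=P-J(t_k,x(t_k),\cdot)$. Then for $\sigma\in\Lambda_k$,

$$|E(\sigma)|\le A(|\sigma-\tau|^{q+1}+e_k),\qquad |\nabla E(\sigma)|_\infty\le A(|\sigma-\tau|^q+e_k). \tag{9}$$

*Proof:* Append the running cost to the state. The cost-to-go is then one component of a composition of flows, whose durations are differences of consecutive switching times.

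A partial derivative of order at most $q+1$ in $(\xi,\sigma)$ involves at most $2q+2$ durations. Merge the other flows into at most $2q+3$ blocks. Each block is the solution map of a switched equation over a time at most $T$. The variational equations and Gronwall's inequality bound its state derivatives up to order $q+1$, regardless of how many modes it contains. Each single flow has bounded derivatives up to that order, jointly in duration and state.

By the chain rule, all partial derivatives of the cost-to-go of orders $1$ to $q+1$ have a bound independent of $N$. The claims follow from Taylor's theorem in $\sigma$, with the $\ell_1$ norm, and the mean value theorem in $\xi$. ■

The algorithm has a parameter $M\ge2A$ and thresholds $\theta_k\ge0$. The thresholds may be zero, and positive ones are first needed in Proposition 3.2.

*Algorithm 3.1:* At time $t_k$, $k\ge1$:

*Step 1.* Compute the Taylor polynomial $P_k$ of degree $q$ of $J(t_k,\hat x(t_k),\cdot)$ at $\tau^{k-1}$.

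*Step 2.* Let $\tau^k$ be any global minimizer over $\sigma\in\Lambda_k$ of

$$P_k(\sigma)+\theta_k|\sigma-\tau^{k-1}|+\frac{M}{q+1}|\sigma-\tau^{k-1}|^{q+1}. \tag{10}$$

For $q=2$, Step 1 evaluates one gradient and one Hessian, as in [1]. Step 2 needs no further integration of (1), and it is convex if that Hessian is positive semidefinite. We do not bound its arithmetic cost in general.

To leave a full period for the computation, $\hat x(t_k)$ can be taken to be the model's prediction from the observer output at $t_{k-1}$. This multiplies the error by at most $\exp(nB\Delta t)$.

*Lemma 3.2:* Let $s=|\tau^k-\tau^{k-1}|$. For $\sigma\in\Lambda_k$, put $u=|\sigma-\tau^{k-1}|$ and $v=|\sigma-\tau^k|$. Then

$$J(\tau^k)+(\theta_k-Ae_k)s+\tfrac{M-A}{q+1}s^{q+1}\le J(\sigma)+(\theta_k+Ae_k)u+\tfrac{M+A}{q+1}u^{q+1}, \tag{11}$$

$$J(\tau^k)-J(\sigma)\le\big(\theta_k+Ae_k+(M+A)(s+v)^q\big)v. \tag{12}$$

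Moreover, $s\le\rho/2$ whenever $e_k\le1+\theta_k/A$ and

$$M\ge M_\rho:=2A+2(q+1)A(2/\rho)^q. \tag{13}$$

*Proof:* Put $\phi(r)=\theta_kr+Mr^{q+1}/(q+1)$. By (7), $\tau^k$ minimizes $J+E+\phi(|\cdot-\tau^{k-1}|)$ over $\Lambda_k$. Integrating (9) along a segment gives

$$|E(\sigma)-E(\tau^{k-1})|\le Ae_ku+Au^{q+1}/(q+1).$$

Using this at $\sigma$ and at $\tau^k$ proves (11).

The segment from $\tau^k$ to $\sigma$ stays within $s+v$ of $\tau^{k-1}$. On it, $E+\phi(|\cdot-\tau^{k-1}|)$ is Lipschitz with the constant in parentheses in (12), which proves (12).

Finally, take $\sigma=\tau^{k-1}$ in (11). Since $J$ is $A$-Lipschitz and $Ae_k-\theta_k\le A$, we get $\frac{M-A}{q+1}s^{q+1}\le2As$. With (13) this gives $s\le\rho/2$. ■

We can now prove the main estimate.

*Proposition 3.1:* Fix $k\ge1$, $\bar\tau\in\Lambda_k$, and $M\ge M_\rho$. Let $S$ and $d$ be as in Definition 2.1 with $\Omega=\Lambda_k$, and put $C_q=3^{q+1}(q+2)$.

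(i) Suppose that (8) holds, $|\tau^{k-1}-\bar\tau|\le\rho/2$, and $e_k\le1$. Then

$$c\,d(\tau^k)^{p-1}\le\theta_k+C_qM\big(d(\tau^{k-1})^q+e_k\big). \tag{14}$$

(ii) Conversely, let $1<p<q+1$, and let $\bar\tau$ minimize $J$ over the points of $\Lambda_k$ within $\rho$ of it. Suppose that, for some $c>0$, (14) holds with $e_k=0$ for all $\tau^{k-1}\in\Lambda_k$ near $\bar\tau$ and all small $\theta_k\ge0$. Then $J$ has growth of order $p$ at $\bar\tau$ on $\Lambda_k$.

*Proof:* Write $d=d(\tau^{k-1})$, $d_+=d(\tau^k)$, and $s=|\tau^k-\tau^{k-1}|$. In both parts, Lemma 3.2 gives $|\tau^k-\bar\tau|\le\rho$, and hence $J(\tau^k)\ge J(\bar\tau)$.

(i) Apply (11) with $\sigma$ a point of $S$ nearest to $\tau^{k-1}$. If $s>d$, replace one factor $d$ by $s$ in each of the last two terms and divide by $s$. The threshold cancels, leaving

$$(M-A)s^q\le(M+A)d^q+2(q+1)Ae_k.$$

Since $M\ge2A$, it follows in all cases that

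$$\max\{s,d\}^q\le3d^q+2(q+1)e_k. \tag{15}$$

Next apply (12) with $\sigma$ a point of $S$ nearest to $\tau^k$. Here $v=d_+\le s+d$, so $s+v\le3\max\{s,d\}$. By (8) and (15),

$$c\,d_+^p\le\Big(\theta_k+\tfrac12Me_k+\tfrac32M\,3^q\big(3d^q+2(q+1)e_k\big)\Big)d_+,$$

and (14) follows.

(ii) For small $d>0$, choose $\theta_k=\frac c2(d/2)^{p-1}$. Since $q>p-1$, we have $C_qMd^q\le\theta_k$ when $d$ is small enough. Then (14) gives $d_+\le d/2$, so $s\ge d/2$. Taking $\sigma=\tau^{k-1}$ in (11) yields

$$J(\tau^{k-1})-J(\bar\tau)\ge\theta_ks\ge\tfrac c2(d/2)^p.$$

As $\tau^{k-1}$ is an arbitrary point of $\Lambda_k$ near $\bar\tau$, this is the growth condition. ■

The case $p=q=2$, $\theta_k=0$ is (4). Under the hypotheses of [1], (8) holds with $p=2$, and $d(\sigma)=|\sigma-\bar\tau|$ near $\bar\tau$. Hence (4) gives (3) without its middle term. In Proposition 3.1, moreover, switchings may have occurred since $t_{k-1}$, and the switching times of $\bar\tau$ may coincide with each other, with $t_k$, or with $T$.

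The disappearance of $\Delta t$ is due to (7), and it extends to the iteration of [1] under that paper's hypotheses. Put $H=\nabla^2J(\bar\tau)$ and $d=|\tau^{k-1}-\bar\tau|$. By (7), that iteration uses the matrix $H+O(d+e_{k-1})$ and the gradient $H(\tau^{k-1}-\bar\tau)+O(d^2+e_k)$. Its new error is therefore $O(d^2+e_{k-1}d+e_k)$. This implies (3) when $e$ is Lipschitz in time.

For analytic systems, no nondegeneracy hypothesis is needed if the degree of the model may be raised.

*Corollary 3.1:* Let the $f_i$ and $L$ be real-analytic on an open set containing the trajectories of all schedules, and let $\bar\tau$ be any local minimizer of $J$ on $\Lambda_k$. There are $p\ge2$ and $\rho>0$ with the following property. If Assumption 3.1 holds with $q\ge2(p-1)$, and $M\ge M_\rho$, then for some $K$,

$$d(\tau^k)\le K\big(d(\tau^{k-1})^2+(e_k+\theta_k)^{1/(p-1)}\big)$$

whenever $|\tau^{k-1}-\bar\tau|\le\rho/2$ and $e_k\le1$.

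*Proof:* The function $J$ is analytic near $\Lambda_k$. Łojasiewicz's inequality [20, Theorem 6.4] states, in particular, that a function $g$ analytic near a compact polytope, with a nonempty zero set $Z$ in it, satisfies $|g|\ge c\,\mathrm{dist}(\cdot,Z)^p$ on the polytope for some $c,p>0$. Since the polytope is bounded, we may take $p\ge2$. Applied to $g=J-J(\bar\tau)$, this gives (8) near the local minimizer. Now use (14). ■

*Example 3.1:* Let $n=1$, and let the modes alternate as $g_0,g_1,g_0,\dots$. Suppose that $g_1-g_0\ge1$ and $L'\ge1$ on the reachable interval. Let $\mu(t)$ be the time spent in $g_1$ up to time $t$.

By Gronwall's inequality, the state exceeds that of the pure $g_0$ trajectory by at least $\exp(-BT)\mu(t)$. Hence

$$J-\min J\ge\tfrac12\exp(-BT)\,\mu(T)^2.$$

Collapsing the $g_1$ intervals shows that $d\le\mu(T)$. So (8) holds on $\Lambda$ with $p=2$, $\rho=\infty$, and $c$ independent of $N$. For $N\ge2$, every minimizer is on the boundary and none is isolated.

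The remaining examples use one family of test systems. Given a smooth function $G(y,z)$ on $R^N\times R$, take the state $(y,w,z)$ with $y(0)=0$ and $w(0)=0$. In mode $i$ let $\dot w=1$, $\dot z=0$, and let $\dot y_j$ be $1$ for $j\ge i$ and $0$ for $j<i$.

Fix a smooth $\psi\ge0$ with integral $1$, supported in $(3T/4,T)$. Let $L=\psi(w)G(y,z)$, cut off outside a fixed large compact set. Then $y(t)=\tau\wedge t$, and

$$J(\tau)=\int_0^T\psi(t)G(\tau\wedge t,z)\,dt. \tag{16}$$

In particular, $J(\tau)=G(\tau,z)$ when $\tau_N\le3T/4$.

*Example 3.2:* Take $N=4$, and put $\alpha=\tau_2-\tau_1$, $\beta=\tau_3-\tau_2$, $\gamma=\tau_4-T/2$. Let

$$G=(\alpha+\beta-g(\gamma))^2+4\alpha\beta+\alpha^2,$$

where $g\ge0$ is smooth, $g(0)=0$, and $g$ has positive local minima at points $\gamma_j\to0$. Near $\bar\tau=(T/4,T/4,T/4,T/2)$ we have $d\le\alpha+|\alpha+\beta-g|$. Since $\alpha,\beta\ge0$, it follows that $G\ge d^2/2$, and (4) applies.

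Now consider the points $(\alpha,\beta,\gamma)=(g(\gamma_j)/2,0,\gamma_j)$. There $\partial G/\partial\beta=g(\gamma_j)>0$, while on the face $\beta=0$ we have $G=2(\alpha-g/2)^2+g^2/2$. These points are therefore local minimizers outside $S$, and they accumulate at $\bar\tau$.

Consequently, no first-order residual bounds the distance to $S$. No update that leaves local minimizers fixed can satisfy (4). This is the reason for global minimization in Step 2.

We turn to the executed schedule. Executing a switching can destroy quadratic growth, and further re-optimization can then do harm.

To see this, take $G=(u_1-u_2^2)^2-zu_2$ with $u_1=\tau_1-T/4$, $u_2=\tau_2-T/2$, and true value $z=0$. Growth is quadratic at $u=0$. Suppose that the first switching is executed at $u_1=0$, and that $z$ is afterwards estimated as a small $\varepsilon>0$. Exact re-optimization selects $u_2=(\varepsilon/4)^{1/3}$. Its loss is $(\varepsilon/4)^{4/3}$, far above $\varepsilon^2$. The thresholds prevent this.

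*Proposition 3.2:* Suppose that Algorithm 3.1 is run from $\tau^j$, with $\theta_k\ge2Ae_k$ for all $k>j$. The errors need not be small.

(i) $J(\tau^{\rm ex})\le J(\tau^k)\le J(\tau^{k-1})$ for all $k>j$.

(ii) Let (8) hold on $\Lambda_l$ for some $l\le j$, with $p<q+1$, and let $M\ge M_\rho$. Suppose that $\bar\tau$ has no switching time in $[t_l,a+b]$, where $t_j\le a<T$ and $b>0$. There are $\delta,K>0$, depending only on $A,M,p,q,c,\rho,b$, with the following property. If $|\tau^j-\bar\tau|\le\delta$, and the last $\nu$ updates in $(t_j,a]$ have thresholds at most $\theta$, then

$$J(\tau^{\rm ex})-J(\bar\tau)\le K\theta^{p/(p-1)}+2^{-\lambda^\nu},\qquad\lambda:=\frac q{p-1}>1. \tag{17}$$

*Proof:* Let $s_k=|\tau^k-\tau^{k-1}|$. Taking $\sigma=\tau^{k-1}$ in (11) gives

$$J(\tau^{k-1})-J(\tau^k)\ge\tfrac12\theta_ks_k+\tfrac{M}{2(q+1)}s_k^{q+1}, \tag{18}$$

which proves (i).

For (ii), put $D_k=J(\tau^k)-J(\bar\tau)$ and $d_k=d(\tau^k)$, with $S$ taken in $\Lambda_l$. The constant $K$ may change from line to line. Choose $0<r\le\min\{\rho,b\}$ with $3\cdot2^qMr^{q+1-p}\le c$. Let $U$ be the closed ball of radius $r$ about $\bar\tau$ in $\Lambda_l$. All schedules in $U$ agree up to time $a$. Hence $U\subset\Lambda_k$ whenever $j<k$, $t_k\le a$, and $\tau^{k-1}\in U$.

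Consider such a $k$, and suppose that $|\tau^{k-1}-\bar\tau|\le r/8$. By Lemma 3.2, $|\tau^k-\bar\tau|\le\rho$, so $D_k\ge c\,d_k^p$. A point of $S$ nearest to $\tau^{k-1}$ lies in $U$. Using it in (11) gives

$$\tfrac12\theta_ks_k+\tfrac{M-A}{q+1}s_k^{q+1}\le\tfrac32\theta_kd_{k-1}+\tfrac{M+A}{q+1}d_{k-1}^{q+1}.$$

Since $M+A\le3(M-A)$, this forces

$$s_k\le3d_{k-1}\le3(D_{k-1}/c)^{1/p}. \tag{19}$$

Thus $|\tau^k-\bar\tau|\le r/2$, and a point of $S$ nearest to $\tau^k$ also lies in $U$. Using that point in (12) gives

$$D_k\le\tfrac32(\theta_k+2^qMs_k^q)d_k+\tfrac32\,2^qMd_k^{q+1}.$$

By the choice of $r$, the last term is at most $\frac c2d_k^p\le D_k/2$. Since $d_k\le(D_k/c)^{1/p}$, we obtain

$$D_k^{1-1/p}\le K(\theta_k+s_k^q). \tag{20}$$

We claim that

$$s_k\le K\big(D_{k-1}^{1/p}-D_k^{1/p}\big). \tag{21}$$

If $D_k\le D_{k-1}/2$, this follows from (19). Otherwise, (18) and (20) give $s_k\le K(D_{k-1}-D_k)D_{k-1}^{1/p-1}$, and (21) follows from the concavity of $D\mapsto D^{1/p}$.

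The bounds (21) telescope, and $D_j\le A\delta$. Choose $\delta$ so that $\delta+K(A\delta)^{1/p}\le r/8$. By induction, $|\tau^k-\bar\tau|\le r/8$ for all $k\ge j$ with $t_k\le a$. So (19) and (20) hold at all the updates in $(t_j,a]$, and they give

$$D_k\le K\max\{\theta_k^{p/(p-1)},D_{k-1}^\lambda\},\qquad K\ge1.$$

If the first term is the larger one at any of the last $\nu$ updates, (17) follows from (i). Otherwise, with $K_1=K^{1/(\lambda-1)}$, we have $K_1D_k\le(K_1D_{k-1})^\lambda$ at each of them. Reducing $\delta$ so that $K_1A\delta\le1/2$, and using (i), gives (17). ■

With $p=q=2$ and thresholds proportional to an error bound, the excess cost is thus quadratic in that bound, plus a doubly exponentially small term. Errors after time $a$ cannot spoil the estimate, however large they are. Since $l$ is arbitrary, the result applies again after each executed switching, whenever the remaining problem satisfies its hypotheses.

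## IV. Global Convergence and Lower Bounds

We now drop the growth condition and the initial guess. Suppose that a nonincreasing function $\bar e$ with $\|e(t)\|\le\bar e(t)$ is known, and put

$$\eta_1=\Delta t^{\frac{q+1}{N+q+1}},\qquad \eta_2=\inf_{0\le t\le T}\big(t+\bar e(t)\big),\qquad R=\eta_1+\eta_2.$$

The following algorithm postpones the first switching while the observer settles and a search is made. It uses at most one Taylor polynomial per period.

*Algorithm 4.1:* Fix $m\ge1$ with $t_{2m}<T$, and set $\tau^k=(T,\dots,T)$ for $k<2m$. Then $\Lambda_{2m}=\{\sigma\in\Lambda:\sigma_1\ge t_{2m}\}$.

*Step 1.* Divide $[0,T]^N$ into $\lfloor m^{1/N}\rfloor^N$ equal closed cubes. Let $Q_i$ be their nonempty intersections with $\Lambda_{2m}$. These cells have diameter at most $h=2NTm^{-1/N}$.

*Step 2.* At the updates $m+1,\dots,2m$, treat one cell at a time. Compute the Taylor polynomial of degree $q$ of $J(t_m,\hat x(t_m),\cdot)$ at a point of $Q_i$. Find its minimum $v_i$ over $Q_i$ and a minimizer $\sigma^i$.

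*Step 3.* Put $\zeta=A(h^{q+1}+\bar e(t_m))$. Among the $\sigma^i$ with $v_i\le\min_{i'}v_{i'}+2\zeta$, let $\tau^{2m}$ be one with the largest first component.

*Step 4.* Continue with Algorithm 3.1, using $M=2A$ and $\theta_k=2A\bar e(t_k)$.

*Proposition 4.1:* (i) The loss of Algorithm 4.1 is at most $NA\,t_{2m}+4\zeta$. If $R<\min\{1,T/6\}$, a choice of $m$ depending only on $\Delta t,\bar e,N,q$ makes it at most $KR$, where $K$ depends only on $A,N,q,T$.

(ii) Suppose also that (8) holds on $\Lambda$ with $\rho=\infty$ and $p<q+1$, at a minimizer with $\bar\tau_1>a>0$. There are $K,m_0,\varepsilon_0>0$, independent of $\Delta t$ and $\bar e$, with the following property. If $m\ge m_0$, $t_{2m}\le a/2$, and $\bar e(t_m)\le\varepsilon_0$, then the loss is at most

$$K\bar e(a/2)^{p/(p-1)}+2^{-\lambda^\nu},\qquad\nu=\lfloor a/(2\Delta t)\rfloor.$$

The choice of $m$ in (i) meets these conditions when $R$ is small enough.

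*Proof:* By (7) and (9), each polynomial in Step 2 is within $\zeta$ of $J-C$ on its cell, with the same constant $C$ for all cells. Let $\sigma^*$ be any minimizer of $J$ on $\Lambda_{2m}$. Every $v_i$ is at least $J(\sigma^*)-C-\zeta$, and a cell containing $\sigma^*$ has $v_i\le J(\sigma^*)-C+\zeta$. That cell therefore qualifies in Step 3, and

$$J(\tau^{2m})\le J(\sigma^*)+4\zeta,\qquad\tau^{2m}_1\ge\sigma_1^*-h. \tag{22}$$

(i) Raising the components of a global minimizer to at least $t_{2m}$ shows that $J(\sigma^*)\le\min_\Lambda J+NA\,t_{2m}$. The first claim follows from (22) and Proposition 3.2(i).

For the second, choose $t$ with $t+\bar e(t)\le R$, and let $m=\lceil\max\{t,\eta_1\}/\Delta t\rceil$. Since $\Delta t\le\eta_1$, we have $t_m\le3R$, so $t_{2m}<T$. Also $\bar e(t_m)\le R$, and

$$m^{-(q+1)/N}\le(\Delta t/\eta_1)^{(q+1)/N}=\eta_1.$$

These bounds give the claim. They also show that $m\to\infty$, $t_{2m}\to0$, and $\bar e(t_m)\to0$ as $R\to0$.

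(ii) Put $b=(\bar\tau_1-a)/3$, and take $\delta$ from Proposition 3.2. We may use $\sigma^*=\bar\tau$ in (22). For large $m_0$ and small $\varepsilon_0$, we have $h\le b$ and, by (8),

$$d(\tau^{2m})\le(4\zeta/c)^{1/p}\le\min\{\delta,b/2\}.$$

A minimizer nearest to $\tau^{2m}$ then has first component greater than $a+b$. Apply Proposition 3.2(ii) at that minimizer, with $l=0$ and $j=2m$. There are at least $\nu$ updates in $(a/2,a]$, and their thresholds are at most $2A\bar e(a/2)$. ■

Every schedule has loss at most $ANT$, so a loss of order $\min\{1,R\}$ is always attainable. To show that this is optimal, we specify what an algorithm may know.

At each $t_k$, $k\ge0$, an *on-line method* receives $\hat x(t_k)$ and queries one schedule $\sigma$. For every $j\le k$ with $\sigma\in\Lambda_j$, it obtains the value and the derivatives up to order $q$ of $J(t_j,\hat x(t_j),\cdot)$ at $\sigma$. It then selects $\tau^k\in\Lambda_k$. It has no other access to the system, but it may randomize and its arithmetic is unrestricted. The algorithm of [1] and both algorithms above are of this kind.

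*Proposition 4.2:* For all $N,q,T$ there are $B,\kappa>0$ with the following property. For every $\Delta t$, every nonincreasing $\bar e$, and every on-line method, there are a system with $n=N+2$ satisfying Assumption 3.1 and an estimate with $\|e(t)\|\le\bar e(t)$ for which the expected loss is at least $\kappa\min\{1,R\}$.

*Proof:* Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,T/8]$ and to $1$ on $[T/4,\infty)$. Use the test system (16) with

$$G_0(y,z)=(1-\chi(y_1))y_1+z\chi(y_1).$$

Here $J(\tau)=G_0(\tau,z)$ on all of $\Lambda$. Let $0<\eta\le\min\{1,T/8\}$, and call the system with $z=\eta$ the *base system*. Its optimal cost is $0$, and every schedule with $\tau_1>\eta$ costs at least $\eta$.

The event $\{\tau_1^{\rm ex}\le\eta\}$ is decided by the updates made up to time $\eta$. If it has probability at most $1/2$ on the base system, the expected loss there is at least $\eta/2$.

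Otherwise, it suffices to find an alternative system with two properties:

- Its optimal cost is at most $-\eta$, while $J(\tau)=\tau_1\ge0$ whenever $\tau_1\le\eta$.
- With probability at least $3/4$, it gives the method the same information as the base system up to time $\eta$.

On such a system the method switches by time $\eta$ with probability at least $1/4$, so its expected loss is at least $\eta/4$. We give two constructions.

First, if $\eta_2>0$, let $\eta=\min\{1,T/8,\eta_2/3\}$. Then $\bar e(\eta)\ge\eta_2-\eta\ge\eta$. The alternative is the system with $z=-\eta$. For both systems, let the estimate of $z$ be $0$ up to time $\eta$, and let all other estimates be exact. The error bound holds, and the information is identical up to time $\eta$.

Second, let the estimates be exact. Put $\eta=\kappa_2\min\{1,\eta_1\}$, where $\kappa_2$ is small, and $h=\eta^{1/(q+1)}$. The region $\{T/4<y_1<\dots<y_N<T/2\}$ contains at least $\kappa_1h^{-N}$ disjoint open cubes of side $h$, where $\kappa_1>0$ depends only on $N$ and $T$.

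Since $\eta_1/\Delta t=\eta_1^{-N/(q+1)}\le h^{-N}$, the number of queries up to time $\eta$ is at most

$$1+\eta/\Delta t\le\big(\kappa_2^{N/(q+1)}+\kappa_2\big)h^{-N}\le\tfrac14\kappa_1h^{-N}$$

for small $\kappa_2$. Hence, on the base system, some cube is queried by time $\eta$ with probability at most $1/4$. Let $y^*$ be its center.

Fix a smooth $\omega$ supported in $(-\frac12,\frac12)^N$ with $\omega(0)=1$. The alternative has $z=\eta$ and

$$G=G_0-2\eta\,\omega\big((y-y^*)/h\big).$$

Since $\eta=h^{q+1}$, its derivatives up to order $q+1$ are bounded independently of $\eta$. If $\tau_N>3T/4$, the added term vanishes along the part of the trajectory where $\psi\ne0$. So again $J(\tau)=G(\tau,z)$ on $\Lambda$, and $J(y^*)=-\eta$.

For $t_j\le\eta$ the cost-to-go equals $J$. The state dynamics are unchanged, so the two systems give the same information until the cube is queried.

The larger of the two resulting lower bounds is at least a constant times $\min\{1,R\}$. ■

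For $q=2$, Propositions 4.1 and 4.2 prove (5). An off-line search with $T/\Delta t$ exact evaluations attains the order $\Delta t^{(q+1)/N}$ [19]. The smaller exponent here is the cost of having to act during the search.

The term $\eta_2$ quantifies the benefit of a fast observer. If $\bar e(t)=\exp(-\gamma t)$ with $\gamma$ large, then $\eta_2=(1+\ln\gamma)/\gamma$.

Finally, the exponents in the local results are sharp.

*Proposition 4.3:* Let $p$ be even, with $2\le p<q+1$. There is a class of systems with $N=1$, satisfying Assumption 3.1 and (8) with common constants, for which the following hold.

(i) For small $\varepsilon$, every deterministic on-line method ends, on some system with $\|e\|\le\varepsilon$, at distance at least $(\varepsilon/p)^{1/(p-1)}$ from the minimizer. Its loss there is at least $(p-1)(\varepsilon/p)^{p/(p-1)}$.

(ii) Let $e=0$, and consider a deterministic update that sees the cost only through its Taylor polynomial of degree $q$ at the current iterate. For small $d$, on some system it moves from distance $d(1+o(1))$ to distance at least $(d^q/p)^{1/(p-1)}$ from the minimizer.

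*Proof:* Use (16) with $u=\tau_1-T/2$.

For (i), take $G=u^p-zu$ with $z=\pm\varepsilon$, and let the estimate of $z$ always be $0$. The minimizers are $u=\pm(\varepsilon/p)^{1/(p-1)}$, and the optimal cost is $-(p-1)(\varepsilon/p)^{p/(p-1)}$. The method executes the same schedule on both systems. For one of them $zu\le0$, which gives both bounds.

For (ii), take $G=u^p\pm d^qu\,\omega(u/d)$. Here $\omega$ is smooth with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. The two functions have uniformly bounded derivatives up to order $q+1$, and the same Taylor polynomial at $u=d$. Their minimizers are $\mp(d^q/p)^{1/(p-1)}=o(d)$, so the update misses one of them by the stated amount.

It remains to check (8) uniformly. Where $G$ is $u^p$ plus a linear term, it follows from the uniform convexity of $u^p$. In (ii), for $|u|\ge d/2$ and small $d$, we have $G\ge u^p-d^{q+1}\ge u^p/2$, which suffices. For $\tau_1>3T/4$, (16) averages values of $G$ that are bounded below by a positive constant. ■

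## V. Conclusions

Quadratic convergence of on-line switching-time optimization, up to the observer error, needs only quadratic growth of the cost, provided that the regularized model is minimized globally. Skipped modes and non-isolated minimizers are allowed, and the sampling period does not enter the estimate. With a known error bound, the true cost never increases, and an initial search attains the optimal worst-case loss among methods that query one schedule per period.

The lower bound counts evaluations, and the upper bounds leave aside the arithmetic of the model minimization. We leave open for which systems that minimization can be done in time polynomial in $N$, and how the optimal loss changes when modes may be inserted on line.
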